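# Bounded-Horizon Ranking and the Limits of Greedy User Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg, Ryu, and Tardos showed that the greedy algorithm achieves half of the optimum when ranking $k$ items to cover users of differing patience. Greedy fills each position without examining any later one. We ask how far ahead an algorithm must look in order to do better. The algorithm may be randomized and computationally unbounded, and it knows the catalog and every user's interests. Only patience beyond its horizon is hidden.

With no lookahead, the optimal ratio is exactly $\frac{k+1}{2k}$. With a lookahead of $w$ positions, $1\le w\le k$, it is $\frac12+\Theta\big(\frac wk\log\frac{2k}{w}\big)$ on instances where some list covers every user. On unrestricted instances the same upper bound holds, and $\frac12+\Omega(\frac wk)$ is achievable. Hence a constant improvement over greedy is possible exactly when the lookahead is a constant fraction of the list. The impossibility results use no complexity assumption. The algorithms that use lookahead are not claimed to be efficient.

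## 1 Introduction

A ranked list is read from the top, and different readers stop at different places. Kleinberg, Ryu, and Tardos [KRT22] introduced *ordered submodularity* to study such objectives. Their first application is user coverage: choose $k$ movies, in order, so that as many users as possible find something they like before their patience runs out. They prove that greedy attains half of the optimum, and that this analysis is tight.

An algorithm that optimizes all positions together can guarantee $1-1/e$ [ANSS20]. Greedy has a useful feature that this algorithm lacks. To fill position $t$, it needs to know only who is still reading at position $t$. One might hope to keep this feature and recover some of the loss by randomizing, reweighting users, or looking a few positions ahead.

**Motivating example.** The tight example of [KRT22] leaves this hope open. It has $k$ user types with patience $1,\dots,k$, and each movie interests one type. Such instances are online matching problems, in which randomization achieves $1-1/e$ with no lookahead [KVV90, AGKM11]. Moreover, one position of lookahead solves that particular example exactly, because the algorithm can serve the type that is about to leave.

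**The value of a longer horizon.** We give the algorithm the entire instance except for the patience values, and reveal those up to a moving horizon. This model includes every method that fixes position $t$ after evaluating the objective only on lists that end within the horizon. We prove three results about randomized algorithms, against instances fixed in advance.

First, if the list is built in $m$ pages of equal length and the horizon is the end of the current page, the optimal ratio is exactly $\frac{m+1}{2m}$ (Theorem 5). For pages of length one, this says that randomization and unlimited computation improve greedy's guarantee by exactly $\frac1{2k}$.

Second, an algorithm that always sees $w\ge1$ positions ahead cannot exceed $\frac12+O(\frac wk\log\frac{2k}w)$. This holds even on *perfect* instances, where some list covers everyone.

Third, on perfect instances this bound is tight up to the constant in the second term (Theorem 9). Thus one position of lookahead raises the advantage over $\frac12$ from $\frac1{2k}$ to $\Theta(\frac{\log k}{k})$. On unrestricted instances our bounds on the advantage differ by the logarithmic factor.

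The main difficulty is that lookahead identifies the users who are about to leave, while every movie stays available for serving them. Our construction divides each movie's audience into parts of doubling size, which leave at successive times. Apart from the smallest part, a movie that serves a departing part has already lost an audience of equal size. This cancels the benefit of the warning, but it needs logarithmically many parts. The matching algorithm shows that on perfect instances the logarithm cannot be avoided.

## 2 Related work

### 2.1 Ranking for user coverage

Ferreira, Parthasarathy, and Sekar [FPS22] also prove a greedy guarantee of $\frac12$ for coverage with differing patience. Asadpour, Niazadeh, Saberi, and Shameli [ANSS20] obtain $1-1/e$ for a more general objective, which is optimal in polynomial time unless P = NP. Their algorithm uses all patience values from the outset. The follow-up paper [KRT23] improves the guarantees of [KRT22] for calibration, which we do not consider. Brubach, Grammel, Ma, and Srinivasan [BGMS19] study offering weighted items to a customer of unknown patience. Our model instead has a population whose departures are observed.

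### 2.2 Online allocation with departures

When each movie interests a single type with certainty, our problem without lookahead is that of collecting items before unknown deadlines [BCD+13, CEG+13]. The limiting randomized ratio is then $1-1/e$ [KVV90, AGKM11].

The closest earlier hardness result is due to Kapralov, Post, and Vondrák [KPV13]. They show that no polynomial-time algorithm beats $\frac12$ by a constant for online welfare with coverage valuations, unless NP = RP. They combine hard coverage instances with the random deactivation of [KVV90]. We borrow the deactivation scheme, and the fraction of each departing group that gets covered is the same as in their analysis. Our bounds are unconditional, hold for a catalog known in advance, and allow advance notice of departures.

Feng and Niazadeh [FN21] obtain optimal ratios for multi-stage fractional matching by solving a convex program in each stage. Section 4 follows that approach with a different program. Section 6.3 samples from a conditional distribution of optimal solutions, an idea familiar from Thompson sampling and from the decoupling of tangent sequences [dlPG99].

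## 3 Definition of bounded-horizon ranking

An instance has a list length $k$, a finite catalog of movies, and finitely many user types. Type $u$ has probability $\pi_u>0$ and patience $\theta_u\in[k]$, and movie $s$ interests it with probability $p_{s,u}$. The objective of [KRT22] is

$$f(S)=\sum_u\pi_u\Big(1-\prod_{t=1}^{\min\{\theta_u,|S|\}}(1-p_{s_t,u})\Big).$$

Lists may repeat movies, although repetition is useless in our hard instances. Let $OPT$ be the maximum of $f$ over lists of length $k$. An instance is *perfect* if $OPT=1$.

**Definition 1 (Horizon).** Let $H$ be nondecreasing with $H(t)\ge t$. An algorithm with *horizon* $H$ knows $k$, $\pi$ and $p$, and fills the positions irrevocably in order. When it fills position $t$, it also knows $\min\{\theta_u,H(t)\}$ for every $u$. It has *ratio* $\rho$ on a class of instances if its expected value is at least $\rho\cdot OPT$ on each of them.

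This information determines $f$ on every list of length at most $H(t)$. Greedy has horizon $H(t)=t$. A *paged* algorithm splits the positions into intervals, called pages, and its horizon is the end of the current page. An algorithm with *lookahead* $w$ has $H(t)=t+w$.

Both of our impossibility results use the following catalog.

**The branching catalog.** Fix positive integers $m,L,N,J$ and positive weights $\varphi_1,\dots,\varphi_J$ summing to one. Take the complete $N$-ary tree of depth $m$. For a leaf $x$, let $x_0,x_1,\dots,x_m$ be the path from the root to $x$. For every node at depth $d\ge1$, draw

- a *flag*, which is raised with probability $1/(m-d+1)$, and
- a *label* in $[J]\times[L]$, equal to $(j,\ell)$ with probability $\varphi_j/L$.

All draws are independent. A user type is an outcome of all these draws, and $\pi$ is the resulting probability measure.

The *block* $B_v$ consists of the types for which $v$ is the first flagged node on the path to $v$. The nodes $x_1,\dots,x_d$ are all unflagged with probability $(m-d)/m$. Hence every block has measure $1/m$, and $B_{x_1},\dots,B_{x_m}$ partition the types.

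The *piece* $Q(v,j,\ell)$ is the part of $B_v$ in which $v$ has label $(j,\ell)$. It has measure $\varphi_j/(mL)$, and we call $\varphi_j$ its *weight*. For each leaf $x$, each $e\in[m+J-1]$, and each $\ell\in[L]$, there is a movie

$$M(x,e,\ell)=\bigcup_{j\in[J]:\ 1\le e-J+j\le m}Q(x_{e-J+j},j,\ell).$$

It interests the types in this set with probability one, and no others. Every movie has measure at most $1/(mL)$.

Patience will depend on a hidden leaf $z$. We call $B_{z_d}$ *class* $d$. The *standard list* has $m+J-1$ pages of length $L$, and page $e$ consists of $M(z,e,1),\dots,M(z,e,L)$. It contains a movie that interests a given user of class $d$ in one of its first $d+J-1$ pages.

A piece whose node $v$ is off the hidden path is a *side piece*. Its *branch depth* is the largest $h$ such that $z_h$ is an ancestor of $v$.

**Lemma 2.** *Fix $z$. For each $\tau\in[m]$, let $\mathcal P_\tau$ be a collection of side pieces of branch depth less than $\tau$, whose measures sum to $b_\tau/m$ with $b_\tau\le1$. Put*

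$$R_\tau=\prod_{i=1}^{\tau}\Big(1-\frac{b_i}{m-i+1}\Big).$$

*Conditional on any values of the flags and labels along the hidden path, a random user avoids all pieces in $\mathcal P_1,\dots,\mathcal P_\tau$ with probability at least $R_\tau$.*

*Proof.* A side piece $Q$ of branch depth $h$ is the intersection of two independent events. One is that $z_1,\dots,z_h$ are unflagged. The other, $E_Q$, involves only the subtrees that leave the hidden path at $z_h$. Thus $\Pr[E_Q]=\pi(Q)\,m/(m-h)$. The families of events $E_Q$ for different $h$ are independent of one another and of the variables on the path.

Let $n_{h,i}/m$ be the sum of the measures of the pieces of branch depth $h$ in $\mathcal P_i$. Then $\sum_hn_{h,i}=b_i\le1$, and $n_{h,i}=0$ for $i\le h$. By a union bound, the user avoids all the events $E_Q$ of branch depth $h$ with probability at least

$$1-\sum_{i=h+1}^{\tau}\frac{n_{h,i}}{m-h}
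=\prod_{i=h+1}^{\tau}\Big(1-\frac{n_{h,i}}{m-h-\sum_{h<i'<i}n_{h,i'}}\Big)
\ge\prod_{i=h+1}^{\tau}\Big(1-\frac{n_{h,i}}{m-i+1}\Big).$$

The inequality uses $\sum_{h<i'<i}n_{h,i'}\le i-h-1$. Now multiply over $h$, and use $\prod_h\big(1-\frac{n_{h,i}}{m-i+1}\big)\ge1-\frac{b_i}{m-i+1}$ for each $i$. ∎

Suppose an algorithm fills pages $\tau=1,\dots,m$, each of length $L$. Call a pick $M(x,e,\ell)$ in page $\tau$ *lucky* if $x_\tau=z_\tau$, and *ordinary* otherwise.

**Lemma 3.** *Let $z$ be uniformly random, and suppose page $\tau$ is determined by $z_1,\dots,z_{\tau-1}$ and the algorithm's coins. Then the lucky picks have expected total measure at most $1/N$. Each piece of an ordinary pick in page $\tau$ is either a side piece of branch depth less than $\tau$, or a piece of $B_{z_d}$ with $d<\tau$.*

*Proof.* Given $z_1,\dots,z_{\tau-1}$ and the coins, $z_\tau$ is uniform among $N$ nodes. So each of the $mL$ picks is lucky with probability at most $1/N$, and each has measure at most $1/(mL)$. For an ordinary pick, the paths to $x$ and $z$ share no node of depth $\tau$ or more. ∎

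## 4 Analysis of a two-draw greedy algorithm

Split the list into $m$ pages, not necessarily of equal length. For a filling $A$ of page $d$, let $a_{d,u}(A)$ be the probability that some movie in that page, within the patience of $u$, interests $u$. A paged algorithm knows these numbers when it reaches page $d$.

The algorithm maintains numbers $r_{d,u}$, starting from $r_{0,u}=1$. For each $d<m$, it finds a distribution over fillings that minimizes

$$\sum_u\pi_u\,r_{d-1,u}\,(1-q_{d,u})^2,\qquad\text{where }q_{d,u}=\mathbb E_A[a_{d,u}(A)].$$

This is the distribution that would be best if the page could be drawn twice. For $d=m$, it instead maximizes $\sum_u\pi_ur_{m-1,u}q_{m,u}$. In both cases it draws one filling, independently of its earlier draws, and sets $r_{d,u}=r_{d-1,u}(1-q_{d,u})$. The distributions do not depend on earlier draws, so the expected value of the list is $\sum_u\pi_u(1-r_{m,u})$.

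**Proposition 4.** *With $m$ pages, this algorithm has ratio $V_m=\frac{m+1}{2m}$ on all instances.*

*Proof.* Define $g_{d,u}=V_{m-d}\,r_{d,u}$ for $d<m$, and $g_{m,u}=r_{m-1,u}$. Let $o_{d,u}$ be the value of $a_{d,u}$ on page $d$ of an optimal list. First-order optimality of the chosen distribution gives

$$\sum_u\pi_u\,g_{d,u}\,(q_{d,u}-o_{d,u})\ge0\qquad\text{for every }d.\tag{1}$$

Fix $u$ and drop it from the notation. Let $S_d=\sum_{i\le d}(r_{i-1}-g_i)q_i$. Since $g_i\le r_{i-1}$, this sequence is nonnegative and nondecreasing. For $1\le d<m$,

$$
\begin{aligned}
S_d+V_{m-d}r_d&=S_{d-1}+r_{d-1}\big(q_d+V_{m-d}(1-q_d)^2\big)\\
&\ge S_{d-1}+r_{d-1}\Big(1-\frac1{4V_{m-d}}\Big)=S_{d-1}+V_{m-d+1}r_{d-1}.
\end{aligned}
$$

By induction, $S_d+V_{m-d}r_d\ge V_m$ for $0\le d<m$. Since $g_m=V_1r_{m-1}$, it follows that $S_m+g_d\ge V_m$ for every $d\in[m]$.

Put $o'_d=o_d\prod_{i<d}(1-o_i)\le o_d$. Then $\sum_do'_d\le1$ is the probability that the optimal list covers $u$, and

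$$1-r_m+\sum_dg_d(o_d-q_d)=S_m+\sum_dg_do_d\ge\sum_do'_d(S_m+g_d)\ge V_m\sum_do'_d.$$

Multiply by $\pi_u$, sum over $u$, and apply (1). ∎

For pages of length one, each step is a convex quadratic program with one variable per movie. Enforcing (1) up to an additive error of $\frac\varepsilon k\max_sf(s)$ gives ratio $\frac{k+1}{2k}-\varepsilon$, in time polynomial in the instance size and $1/\varepsilon$.

## 5 Application 1: Ranking one page at a time

### 5.1 Mathematical formulation

Let $k=mL$, with pages of length $L$. Use the branching catalog with $J=1$, so that every movie is a single piece. Choose $z$ uniformly at random, and give class $d$ patience $dL$. The standard list covers everyone, so the instance is perfect.

The patience distribution is uniform on $\{L,2L,\dots,mL\}$ for every $z$. The bound below therefore also applies to algorithms that know this distribution.

### 5.2 The two-draw ratio is tight

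During page $\tau$, the algorithm knows $\min\{\theta_u,\tau L\}$ for every $u$. Classes $\tau,\dots,m$ all give the same value, so this information is determined by $z_1,\dots,z_{\tau-1}$. Thus Lemma 3 applies.

Fix $z$ and the coins, and discard the lucky picks. An ordinary pick in page $\tau$ that lies in a class $d<\tau$ is useless, because that class has left. The other ordinary picks form a collection $\mathcal P_\tau$ as in Lemma 2. Class $d$ reads only the first $d$ pages, so the fraction of it left uncovered is at least

$$R_d\ge\prod_{i=1}^d\Big(1-\frac1{m-i+1}\Big)=\frac{m-d}m.$$

Restoring the lucky picks, the expected coverage is at most

$$\frac1m\sum_{d=1}^m\frac dm+\frac1N=\frac{m+1}{2m}+\frac1N.$$

Some fixed $z$ therefore satisfies the same bound. Letting $N$ grow and applying Proposition 4 proves the following.

**Theorem 5.** *For a list of $m$ pages of equal length, the optimal ratio of a randomized paged algorithm is exactly $\frac{m+1}{2m}$, both on all instances and on perfect instances. In particular, the optimal ratio with horizon $H(t)=t$ is $\frac{k+1}{2k}$.*

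## 6 Application 2: Ranking with lookahead

### 6.1 Audiences of doubling size

The instance of Section 5 fails against lookahead. With $L=w$, the algorithm learns each class in time to cover it completely. We now make it costly to act on this information.

Let $m\ge2$, $L=w$, and $J=1+\lceil\log_2m\rceil$. Use the branching catalog with

$$\varphi_1=2^{1-J},\qquad\varphi_j=2^{j-1-J}\quad(2\le j\le J).$$

These weights sum to one and satisfy

$$\varphi_1\le1/m,\qquad\varphi_j=\varphi_1+\dots+\varphi_{j-1}\quad(j\ge2).\tag{2}$$

Suppose $k\ge(m+J-1)L$. Call the first $J-1$ pages the *prologue*, and number the next $m$ pages as *main pages* $1,\dots,m$. Choose $z$ uniformly at random, and let class $d$ read to the end of main page $\min\{d+1,m\}$. Class $d$ then reads at least $d+J-1$ pages in total. So the standard list covers everyone, and the instance is perfect.

### 6.2 Demonstration that warnings give little advantage

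**Proposition 6.** *On this distribution, every algorithm with lookahead $w$ has expected coverage at most*

$$\frac12+\frac{\lceil\log_2m\rceil+2}{m}+\frac1N.$$

*Proof.* During main page $\tau$, the horizon extends at most one page further. Classes $\tau,\dots,m$ cannot be distinguished within that horizon. The available information is therefore determined by $z_1,\dots,z_{\tau-1}$, and Lemma 3 applies to the main pages.

The prologue covers measure at most $(J-1)/m$. The lucky picks cover at most $1/N$ in expectation, and nobody reads past the main pages. It suffices to show that, for every $z$ and every outcome of the coins, the ordinary picks leave measure at least $\frac12-\frac2m$ uncovered.

Consider an ordinary pick in main page $\tau$. Let $\alpha$ be the weight of its piece at $z_{\tau-1}$, with $\alpha=0$ if it has no such piece. Let $\beta$ be the total weight of its side pieces. We claim that

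$$2\alpha+\beta\le1+\varphi_1.$$

This is clear if $\alpha=0$. Otherwise, suppose the piece at $z_{\tau-1}$ has index $j$. The pieces of smaller index are absent or lie on the hidden path, so $\beta\le1-(\varphi_1+\dots+\varphi_j)$. If $j=1$, the claim follows directly. If $j\ge2$, then (2) gives $\beta\le1-2\alpha$.

Let $a_\tau$ and $b_\tau$ be the sums of $\alpha/L$ and $\beta/L$ over the ordinary picks in main page $\tau$. Then $a_\tau,b_\tau\le1$ and

$$2a_\tau+b_\tau\le1+\varphi_1.\tag{3}$$

The side pieces of these picks have measures summing to $b_\tau/m$. Define $R_\tau$ as in Lemma 2, with $R_0=1$.

For $2\le\tau\le m$, class $\tau-1$ reads through main page $\tau$. By Lemma 3, ordinary picks can cover a member of this class in only two ways. One is a side piece from the first $\tau$ main pages. The other is a piece at $z_{\tau-1}$ from main page $\tau$.

Given the class, the label at $z_{\tau-1}$ avoids the pieces of the second kind with probability at least $1-a_\tau$. Lemma 2 holds conditional on that label. So the uncovered measure is at least

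$$\frac1m\sum_{\tau=2}^m(1-a_\tau)R_\tau.\tag{4}$$

The definition of $R_\tau$ gives

$$(m-\tau+1)R_{\tau-1}-(m-\tau)R_\tau=b_\tau R_{\tau-1}+R_\tau\le(1+b_\tau)R_\tau+(R_{\tau-1}-R_\tau).$$

Sum over $\tau\in[m]$, and then use (3) and (2):

$$m\le1+\sum_{\tau=1}^m(1+b_\tau)R_\tau\le1+m\varphi_1+2\sum_{\tau=1}^m(1-a_\tau)R_\tau\le2+2\sum_{\tau=1}^m(1-a_\tau)R_\tau.$$

The term with $\tau=1$ is at most one. Hence (4) is at least $\frac12-\frac2m$. ∎

### 6.3 The logarithm is tight on perfect instances

Fix $k$, $\pi$, $p$, and $1\le w\le k$. Consider the game in which one player chooses a deterministic algorithm with lookahead $w$, and the other chooses a patience vector that makes the instance perfect. Both players have finitely many strategies. By the minimax theorem, it suffices to give a good algorithm for each known distribution $\mathcal D$ over such patience vectors.

Choose a perfect list $O(\theta)$ for each vector $\theta$ in the support of $\mathcal D$. Fix a type $u$, and let $T=T(\theta)\le\theta_u$ be the first position of $O(\theta)$ whose movie interests $u$ with probability one. Such a position exists because $f(O(\theta))=1$. Put

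$$L=\lceil w/2\rceil,\qquad D=\Big\lceil\tfrac14\log_2\tfrac{2k}w\Big\rceil,\qquad P=\Pr[\theta_u-T\ge DL].$$

We give two algorithms, neither of which depends on $u$. The first does well when $u$ tends to stay long after the perfect list has served it. The second does well when $u$ tends to leave soon afterward.

**The planning algorithm** draws an independent $\theta'\sim\mathcal D$ and outputs $O(\theta')$.

**Lemma 7.** *The planning algorithm covers $u$ with probability at least $\frac12+\frac{P^2DL}{2k}$.*

*Proof.* Write $T'=T(\theta')$. The user is covered if $T'\le\theta_u$. By symmetry,

$$2\Pr[T'\le\theta_u]=\Pr[T'\le\theta_u]+\Pr[T\le\theta'_u].$$

At least one of the two events on the right always occurs. Both occur exactly when the intervals $[T,\theta_u]$ and $[T',\theta'_u]$ intersect. So the right side is one plus the probability of intersection.

If $\theta_u-T\ge DL$, the interval $[T,\theta_u]$ contains a multiple of $DL$. Assign it the first such multiple. There are at most $k/(DL)$ multiples in $[k]$. By Cauchy–Schwarz, two independent intervals are assigned the same multiple with probability at least $P^2DL/k$. ∎

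**The replay algorithm** uses $m=\lceil k/L\rceil$ pages of length $L$, the last possibly shorter. For $d\ge0$, let $\mathcal F_d$ be the information consisting of $\min\{\theta_v,(d+1)L\}$ for all types $v$. This is available at the start of page $d$, because $2L\le w+1$.

For page $d$, the algorithm draws a fresh $\theta'$ from $\mathcal D$ conditioned on $\mathcal F_d$. It independently draws a delay $j\ge0$ with probability $\mu_j=\frac34\cdot4^{-j}$. It then copies page $d-j$ of $O(\theta')$ into page $d$, position by position. If $d-j<1$, it fills the page arbitrarily.

**Lemma 8.** *The replay algorithm covers $u$ with probability at least $\frac12$. If $P\le\frac14$, it does so with probability at least $\frac12+\frac{4^{-D}}{24}$.*

*Proof.* Define

$$\tau=\lceil T/L\rceil,\qquad\delta=\lfloor\theta_u/L\rfloor,\qquad\sigma=\max\{\delta-\tau,0\}.$$

Thus $\tau$ is the page in which $O(\theta)$ serves $u$, and $u$ reads $\delta$ pages of full length. We have $\tau\le\delta+1$, and the event $\{\delta=d\}$ is determined by $\mathcal F_d$.

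Say that page $d$ *succeeds* if its draws satisfy $\tau(\theta')=d-j$ and $j\le\sigma(\theta')$. Success implies that $u$ is covered. If $j=0$, the relevant movie appears at position $T(\theta')\le\min\{\theta'_u,dL\}=\min\{\theta_u,dL\}$. If $j\ge1$, then $\theta'_u\ge dL$, so $\theta_u\ge dL$ and $u$ reads the whole page.

Let $\nu_d=\mu_{d-\tau}$ if $\tau\le d\le\tau+\sigma$, and $\nu_d=0$ otherwise. Given $\theta$, the pages succeed independently, with probabilities $q_d=\mathbb E[\nu_d\mid\mathcal F_d]$. Put $r_d=\prod_{i=1}^d(1-q_i)$ and $Z=\mathbb E[r_m]$. Then $u$ is covered with probability at least $1-Z$.

Since $r_{d-1}$ is determined by $\mathcal F_d$,

$$1-Z=\sum_{d=1}^m\mathbb E[r_{d-1}q_d]=\sum_{d=1}^m\mathbb E[r_{d-1}\nu_d]=\mathbb E\sum_{j=0}^{\sigma}\mu_j\,r_{\tau+j-1}.$$

Use $r_{\tau+j-1}\ge r_m$ for $j\ge1$, and $\sum_{j\le\sigma}\mu_j=1-4^{-\sigma-1}$. This gives

$$1-2Z\ge\tfrac34\,\mathbb E[r_{\tau-1}-r_m]-\tfrac14\,\mathbb E[r_m4^{-\sigma}].\tag{5}$$

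The negative term is the cost of delaying. We show that the warning of departure more than repays it.

In the sum $r_{\tau-1}-r_m=\sum_{d\ge\tau}r_{d-1}q_d$, keep only pages $\delta$ and $\delta+1$. With the convention $q_0=q_{m+1}=0$, we get

$$r_{\tau-1}-r_m\ge r_\delta\big(\mathbf 1[\tau\le\delta]\,q_\delta+q_{\delta+1}\big).\tag{6}$$

Fix $d$, and condition on $\mathcal F_d$ within the event $\{\delta=d\}$. This determines $r_d$ and $q_d$. Let

$$x=\Pr[\tau=d+1\mid\mathcal F_d],\qquad y=\mathbb E\big[4^{-\sigma}\mathbf 1[\tau\le d]\mid\mathcal F_d\big].$$

The definition of $\nu$ gives $q_d=\frac34y$ and $\mathbb E[q_{d+1}\mid\mathcal F_d]=\frac34x$. Also $x+y=\mathbb E[4^{-\sigma}\mid\mathcal F_d]\le1$, so $xy\le(x+y)/4$. The expression in parentheses in (6) therefore has conditional expectation

$$\tfrac34\big((1-x)y+x\big)\ge\tfrac9{16}(x+y).$$

Summing over $d$ and using $r_\delta\ge r_m$ yields $\mathbb E[r_{\tau-1}-r_m]\ge\frac9{16}\mathbb E[r_m4^{-\sigma}]$. Substituting in (5),

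$$1-2Z\ge\tfrac{11}{64}\,\mathbb E[r_m4^{-\sigma}]\ge\tfrac16\,\mathbb E[r_m4^{-\sigma}].\tag{7}$$

This proves the first assertion.

Now suppose $P\le\frac14$. If $Z\le\frac38$, the second assertion is immediate, so assume $Z>\frac38$. Since $\sigma\le(\theta_u-T)/L$, we have $\Pr[\sigma\ge D]\le P$. Hence

$$\mathbb E\big[r_m\mathbf 1[\sigma\le D-1]\big]\ge Z-P\ge\tfrac18.$$

Then (7) gives $1-2Z\ge\frac16\cdot\frac18\cdot4^{1-D}=4^{-D}/12$. ∎

We can now combine the bounds. Let $\rho(k,w)$ be the optimal ratio of a randomized algorithm with lookahead $w$ on all instances. Let $\rho^*(k,w)$ be the optimal ratio on perfect instances.

**Theorem 9.** *Let $1\le w\le k$ and $\lambda=\frac wk\log_2\frac{2k}w$. Then*

$$\frac12+\frac{\lambda}{512}\le\rho^*(k,w)\le\frac12+8\lambda
\qquad\text{and}\qquad
\frac12+\frac w{4k}\le\rho(k,w)\le\frac12+8\lambda.$$

*Proof.* The upper bounds are trivial if $k<4w$. Otherwise take $m=\lfloor k/(2w)\rfloor$. Then $m\ge2$, $m\ge k/(4w)$, and $(m+\lceil\log_2m\rceil)w\le2mw\le k$. So Proposition 6 applies, and

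$$\frac{\lceil\log_2m\rceil+2}m\le\frac{4w}k\Big(\log_2\frac kw+2\Big)\le8\lambda.$$

Fix a worst leaf $z$ and let $N$ grow. The instances are perfect, so this bounds both $\rho^*$ and $\rho$.

An algorithm with lookahead $w$ can run the algorithm of Section 4 with pages of length $w+1$, the last possibly shorter. There are $\lceil k/(w+1)\rceil\le2k/w$ pages, so Proposition 4 gives the lower bound on $\rho$.

For the lower bound on $\rho^*$, choose between planning and replay with a fair coin. Each algorithm covers every type with probability at least $\frac12$. Apply Lemma 7 to types with $P>\frac14$ and Lemma 8 to the others. Every type is then covered with probability at least

$$\frac12+\min\Big\{\frac{DL}{64k},\ \frac{4^{-D}}{48}\Big\}.$$

The first entry is at least $\lambda/512$. With $n=2k/w$, the second is at least $1/(192\sqrt n)$. This is at least $\frac{\log_2n}{256n}=\lambda/512$, because $\log_2n\le\frac43\sqrt n$ for all $n>0$. Averaging over types and applying the minimax theorem completes the proof. ∎

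## 7 Discussion

For user coverage, the factor of two in [KRT22] is a limitation of every algorithm with a short horizon. Randomization, unlimited computation, and any lookahead $w=o(k)$ leave the limiting ratio at $\frac12$. Since the coverage objective is ordered-submodular, the impossibility results also apply to general ordered-submodular maximization by algorithms that query only lists within their horizon.

We have not determined whether the logarithm in Theorem 9 is needed on instances that are not perfect. Lemma 7 uses the fact that every user is served in both the real and the sampled list. Any stronger impossibility result would have to use instances in which the optimal list leaves some users uncovered.

Two quantitative questions also remain. The algorithm for perfect instances comes from the minimax theorem, and we do not know whether its guarantee can be attained in polynomial time. Our sharp bounds also use catalogs of size exponential in the number of pages. How much can be gained over $\frac12$ when the catalog has size polynomial in $k$?
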